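# The Cost of Eliminating Head Connectives from Fuzzy Answer Set Programs under Uniform Equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fuzzy answer set programs may join atoms in rule heads by the Gödel and Łukasiewicz connectives. We study the cost of rewriting a finite propositional program with rational constants into a normal program, that is, one with atomic heads. The normal program may use auxiliary atoms, and all of these connectives in its bodies. It must preserve the stable models and their number after any graded facts over the original atoms are added. We show that every program of size $n$ has such a rewriting of size $2^{O(n)}$. For each Łukasiewicz connective this is optimal: size $2^{\Omega(n)}$ is necessary in the worst case. For the Gödel disjunction we prove a lower bound of $2^{n^{1/2-o(1)}}$. These bounds use no complexity assumption. They disappear under either of two relaxations: all head connectives can be eliminated in polynomial time if the degrees of the facts have a common denominator given in binary, or if the number of stable models need not be preserved.

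## 1 Introduction

Answer set programming (ASP) describes the solutions of a problem as the stable models of a logic program (Gelfond and Lifschitz 1991). Fuzzy answer set programming (FASP) lets atoms take any degree in $[0,1]$, so that the same method applies to quantities and vague properties (Van Nieuwenborgh et al. 2007). In both settings a program is usually written once and then combined with many sets of facts. In FASP, a connective in a rule head expresses that several atoms must meet a requirement together.

**Example 1.** Each link of a network carries a load, which the two stations at its ends must share. If the total effort of the stations exceeds a budget, the network is congested, and all loads and efforts rise to their maximum. Sharing is expressed by a Łukasiewicz disjunction in a rule head, and measured loads are supplied as graded facts. ∎

Completion, loop formulas and ordered completion for FASP are defined for normal programs (Janssen et al. 2012; Alviano and Peñaloza 2015). Alviano and Peñaloza therefore asked which head connectives can be removed. The Gödel conjunction $\barwedge$ is removed by splitting the rule. For the Gödel disjunction $\veebar$ and the Łukasiewicz connectives $\oplus,\otimes$, they proposed shifting translations for head cycle free programs. They also proved that each of these three connectives gives a $\Sigma^P_2$-hard coherence problem, and concluded that none can be eliminated in polynomial time unless the polynomial hierarchy collapses.

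That conclusion requires normal programs to be computationally easier than general ones. This was not known when $\oplus$ occurs recursively in bodies: even without negation, Blondeel et al. (2014) obtained only a pseudo-polynomial algorithm. We will see that normal programs are not easier. Nevertheless, the three connectives are expensive to eliminate once facts may be added, and this can be proved unconditionally.

We use the equivalence of Alviano and Peñaloza, which preserves the stable models and their number, and require it under all added facts. In ASP, equivalence under added facts is called *uniform* (Eiter and Fink 2003). The table gives the worst-case size of a normal rewriting of a program of size $n$.

| Degrees of added facts | Number of stable models preserved | Heads with $\oplus$, or with $\otimes$ | Heads with $\veebar$ |
|---|---|---|---|
| arbitrary | yes | $2^{\Theta(n)}$ | between $2^{n^{1/2-o(1)}}$ and $2^{O(n)}$ |
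| multiples of a given $1/q$ | yes | $\mathrm{poly}(n,\log q)$ | $\mathrm{poly}(n,\log q)$ |
| arbitrary | no | $\mathrm{poly}(n)$ | $\mathrm{poly}(n)$ |

The first row is the main result (Theorems 1–3). The other rows (Theorems 4 and 5) show that both of its requirements matter. A translation can be polynomial, preserve the number of stable models, and accept facts of arbitrary degree: any two of these are achievable, but not all three.

The closest results concern crisp programs. Eiter et al. (2004) showed that disjunction can always be eliminated under uniform equivalence, and gave lower bounds conditional on the polynomial hierarchy. Janhunen (2006) studied translations that are polynomial, faithful and modular. Our bound for $\oplus$ and $\otimes$ builds on the decomposition method of Jerrum and Snir (1982) for tropical circuits; see also Jukna (2015) and Hertrich and Stargalla (2026). Those circuits are acyclic and use only one of minimum and maximum, whereas a normal program has both, together with recursion and negation. Our bound for $\veebar$ extracts a monotone Boolean circuit from a normal program and applies a theorem of Cavalar et al. (2022).

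## 2 Background

### 2.1 Fuzzy Answer Set Programming

We use the language of Alviano and Peñaloza (2015). *Expressions* are built from atoms and rational constants in $[0,1]$ by negation ${\sim}$ and four binary connectives. An *interpretation* $I$ maps atoms to $[0,1]$. It extends to expressions by $I(c)=c$, $I({\sim}\alpha)=1-I(\alpha)$, and

$$x\oplus y=\min(x+y,1),\quad x\otimes y=\max(x+y-1,0),\quad x\veebar y=\max(x,y),\quad x\barwedge y=\min(x,y).$$

A *rule* $\alpha\leftarrow\beta$ has an arbitrary expression as its body $\beta$. Its head $\alpha$ joins one or more atoms or constants by a single connective. The rule holds in $I$ if $I(\alpha)\ge I(\beta)$. A *program* $\Pi$ is a finite set of rules, and $At(\Pi)$ is its set of atoms. Its *size* $|\Pi|$ is the number of occurrences of atoms and connectives plus the bit length of its constants.

Interpretations are ordered pointwise, and $J<I$ means $J\le I$ and $J\ne I$. The *reduct* $\Pi^I$ replaces each maximal negated subexpression by its value in $I$. A model $I$ of $\Pi$ is *stable* if $\Pi^I$ has no model $J<I$. The set of stable models is $SM(\Pi)$, and $\Pi$ is *coherent* if this set is nonempty.

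A program is *normal* if each head is one atom or one constant. Rules with constant heads are *constraints*. A normal program without negation and constraints is *positive*, and has a least model. Thus $I$ is a stable model of a normal program exactly when it satisfies the constraints and is the least model of the reduct of the other rules.

We write $[\varphi]$ for 1 if $\varphi$ holds and 0 otherwise. The rules $c\leftarrow\beta$ and $c\leftarrow c\oplus c$ *crispify* $\beta$: they give a fresh atom $c$ the degree $[\beta>0]$. The *choice rule* $v\leftarrow{\sim}{\sim}v$ lets $v$ take any degree.

### 2.2 Uniform Equivalence

For a set $S$ of atoms, $\Pi\equiv_S\Pi'$ means that $SM(\Pi)$ and $SM(\Pi')$ have the same cardinality and the same set of restrictions to $S$. A *fact* is a rule $p\leftarrow c$ with $c$ a constant. We identify a finite set $F$ of facts with its least model.

We call $\Pi'$ *uniformly equivalent* to $\Pi$ if

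$$\Pi\cup F\equiv_{At(\Pi)}\Pi'\cup F$$

for every finite set $F$ of facts over $At(\Pi)$.

**Example 2.** Let $G=(V,E)$ be a graph with $V=\{1,\dots,\nu\}$, and let $\odot\in\{\oplus,\otimes\}$. The program $\Pi_G^\odot$ consists of

$$
\begin{aligned}
u_i\odot u_j&\leftarrow a_{ij} &&\text{for } ij\in E,\\
w&\leftarrow (u_1\odot\cdots\odot u_\nu)\otimes\tfrac12,\\
w&\leftarrow w\oplus w,\\
p&\leftarrow w &&\text{for every atom } p.
\end{aligned}
$$

For $\odot=\oplus$ this encodes Example 1, with loads $a_{ij}$, efforts $u_i$ and congestion $w$. ∎

## 3 Lower Bounds

Our hard programs use saturation, as in Eiter and Gottlob (1995). Given distinguished atoms $a_1,\dots,a_d$ and $x\in[0,1]^d$, let $F_x=\{a_i\leftarrow x_i\mid 1\le i\le d\}$. Write $\mathbf 1$ for an all-ones vector or interpretation. A program $\Pi$ is *saturated* if it is negation-free and $\mathbf 1$ is the only model of $\Pi\cup F_{\mathbf 1}$ over $At(\Pi)$.

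A normal rewriting can use negation to guess auxiliary values. If the number of stable models is preserved, however, one guess must serve for all facts. This leaves a single positive program to analyze.

**Lemma 1.** *Let $\Pi$ be saturated, and let $\Pi'$ be normal and uniformly equivalent to $\Pi$. There is an interpretation $I'$ such that the non-constraint rules $P$ of $\Pi'^{I'}$ have the following property. For every rational $x\in[0,1]^d$, $I'$ is a model of $P\cup F_x$, and it is the least model if and only if $\mathbf 1\in SM(\Pi\cup F_x)$.*

The *nodes* of $P$ are the atoms of $\Pi'\cup F_{\mathbf 1}$ and the occurrences of constants and compound subexpressions in the bodies of $P$. Their number $m$ is at most $|\Pi'|+d$. Both proofs below bound $m$, so they remain valid if $\Pi'$ may use arbitrary real constants at unit cost.

### 3.1 Łukasiewicz heads

Consider $\Pi_G^\odot$, with distinguished atoms $a_{ij}$. Put $(\kappa,\theta)=(0,\frac12)$ for $\oplus$, and $(\kappa,\theta)=(1,\nu-\frac12)$ for $\otimes$. Every model other than $\mathbf 1$ has $w=0$ and $\sum_i u_i\le\theta$. Hence, for $x\in(0,1)^E$, the interpretation $\mathbf 1$ fails to be stable under $F_x$ exactly when $x$ lies in

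$$D=\Big\{x\in(0,1)^E \;\Big|\; \exists u\in[0,1]^V:\ \textstyle\sum_i u_i\le\theta,\ \ u_i+u_j-\kappa\ge x_{ij}\text{ for all }ij\in E\Big\}.$$

Summing over the edges of a perfect matching $M$ gives

$$\sum_{e\in M}x_e\le\theta-\kappa\nu/2\qquad\text{for all }x\in D. \tag{1}$$

The same sum shows that $\Pi_G^\odot$ is saturated if $G$ has a perfect matching. All inequalities (1) become equalities on the affine space

$$L=\Big\{(u_i+u_j-\kappa)_{ij\in E}\;\Big|\; u\in\mathbb R^V,\ \textstyle\sum_i u_i=\theta\Big\}.$$

The proof examines $P$ near a generic point of $L$. There, one choice of argument at each minimum works for all perfect matchings at once, and $P$ must contain a derivation for every matching. A pair of nodes can serve only an exponentially small fraction of the matchings of a suitable sparse graph.

**Theorem 1.** *Let $\odot\in\{\oplus,\otimes\}$. For all large $n$ there is a negation-free program of size at most $n$, with $\odot$ as its only head connective, such that every uniformly equivalent normal program has size $2^{\Omega(n)}$.*

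### 3.2 Gödel disjunction

Let $C$ be a Boolean circuit with negations only at its inputs $W_1,\dots,W_r$, and with outputs $\mathit{bad},s_1,\dots,s_d$. Each input $W$ with $\mathit{bad}(W)=0$ describes the set $\{i\mid s_i(W)=1\}$. Let $\mathcal S_C$ be the family of these sets, which we assume are all nonempty.

The program $\Pi_C^\veebar$ has atoms $t_j,f_j$ for the literals $W_j,\neg W_j$, and one atom for each gate. An AND gate contributes $g\leftarrow g'\barwedge g''$. An OR gate contributes $g\leftarrow g'$ and $g\leftarrow g''$. The remaining rules are

$$t_j\veebar f_j\leftarrow1,\qquad w\leftarrow\mathit{bad},\qquad w\leftarrow s_i\barwedge a_i,\qquad p\leftarrow w,$$

for all $j$, all $i$ and all atoms $p$.

Give $a_i$ degree 1 for $i$ in a set $Z$, and degree $1-\varepsilon$ otherwise. Then $\mathbf 1$ is stable exactly when $Z$ meets every member of $\mathcal S_C$. For small $\varepsilon$, whether the least model of $P$ with these facts reaches $I'$ is decided by Boolean Horn rules. This gives a monotone circuit of size $O(m^2)$ for that property of $Z$.

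**Theorem 2.** *For all large $n$ there is a negation-free program of size at most $n$, using only $\veebar$ in heads and only $\barwedge$ in bodies, such that every uniformly equivalent normal program has size at least $2^{n^{1/2-o(1)}}$.*

## 4 Translation into Normal Programs

Fix a program $\Pi$ of size $n$, and let $S=At(\Pi)$. Our three translations share a template, which uses two kinds of subprogram.

A positive program *computes* a function if, when its input atoms are held at given degrees, its least model gives the value of the function to a designated output atom. Input atoms do not occur in heads. Such a function is monotone. Using a fresh copy of the program, it can serve as a new body connective, also recursively: in any model the output is at least the value of the function, and this value is attainable.

A normal program is *deterministic over* a set $U$ of atoms if those atoms occur only under negation, and every substitution of degrees for them leaves exactly one stable model.

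The template has four parts, whose auxiliary atoms are fresh.

1. The constraint $0\leftarrow\beta\otimes{\sim}\alpha$ for each rule $\alpha\leftarrow\beta$ of $\Pi$.
2. Choice rules for a possibly empty set $U$ of atoms.
3. A program that is deterministic over $S\cup U$.
4. The rule $p\leftarrow{\sim}{\sim}p\barwedge\Phi_p$ for each $p\in S$. Here $\Phi_p$ is computed by a positive program. Its inputs are the atoms of $S$, atoms defined in part 3, and negated expressions over $S\cup U$.

Once a candidate $I$ on $S$ and the choices on $U$ are fixed, $\Phi=(\Phi_p)_{p\in S}$ is a monotone map on $[0,1]^S$.

**Lemma 2.** *Let $\Pi'$ follow the template, and let $F$ be a set of facts over $S$. Suppose that every model $I\ge F$ of $\Pi$ satisfies:*

*(i) if $I\notin SM(\Pi\cup F)$, then for all choices there is $J$ with $F\le J<I$ and $\Phi(J)\le J$;*

*(ii) if $I\in SM(\Pi\cup F)$, then $\Phi(F)\ge I$ for some choice.*

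*Then restriction to $S$ maps $SM(\Pi'\cup F)$ onto $SM(\Pi\cup F)$. It is a bijection if $U=\emptyset$.*

To define $\Phi$, we split the models of the reduct into polytopes. Let $\pi$ list the number 1, the constants of $\Pi$, the degrees $I(p)$, and the values in $I$ of the maximal negated subexpressions. Each $\pi_j$ and each $1-\pi_j$ is the value of a negated expression.

Every binary connective is the minimum or maximum of two linear terms. A *case* $\sigma$ specifies which term is attained at each occurrence outside negation. Introduce unknowns for the degrees $J(p)$ and for these occurrences. The statement that $0\le J\le I$ and that $J$ satisfies $\Pi^I$ in case $\sigma$ is then a linear system

$$A_\sigma y\le B_\sigma\pi. \tag{2}$$

It has $O(n)$ rows, each with integer coefficients of total absolute value $O(1)$. Let $H_\sigma$ be the set of $J$ occurring in its solutions. There are at most $2^n$ cases, and $\bigcup_\sigma H_\sigma$ is the set of models of $\Pi^I$ that are at most $I$.

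**Lemma 3.** *There is a power of two $K=2^{O(n)}$ with the following property. For each $\sigma$ and $p\in S$ there are sets $\mathcal E_{\sigma,p}$ and $\mathcal L_{\sigma,p}$, independent of $I$, of at most $K$ integer forms $\Delta(x)=\lambda\cdot x+\mu\cdot\pi$ with $\lambda\ge0$ and $\|\lambda\|_1+\|\mu\|_1\le K$, such that:*

*(a) if $J\in H_\sigma$, then $\Delta(J)\le0$ for all $\Delta\in\mathcal E_{\sigma,p}$, and $\Delta(J)\le J(p)-I(p)$ for all $\Delta\in\mathcal L_{\sigma,p}$;*

*(b) if $I\in SM(\Pi\cup F)$, then $\Delta(F)>0$ for some $\Delta\in\mathcal E_{\sigma,p}$, or $\Delta(F)\ge0$ for some $\Delta\in\mathcal L_{\sigma,p}$.*

Forms of the first kind exclude a case, and forms of the second kind bound $p$ from below. Write $\langle z\rangle=\min(1,\max(0,z))$, let $\max\emptyset=0$, and set

$$\Phi_p(x)=\min_\sigma\ \max\Big(\{[\Delta(x)>0]\mid \Delta\in\mathcal E_{\sigma,p}\}\cup\{\langle I(p)+\Delta(x)\rangle\mid \Delta\in\mathcal L_{\sigma,p}\}\Big). \tag{3}$$

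**Theorem 3.** *Every program of size $n$ has a uniformly equivalent normal program of size $2^{O(n)}$.*

### 4.1 Facts of bounded precision

Formula (3) lists all cases. A positive loop can instead enumerate them, using the degree of one atom as a counter that advances until it meets a counterexample.

Searching with a one-dimensional least fixpoint is a known idea for functions given by Boolean circuits (Etessami et al. 2020). Two further steps are needed here. The digits of the counter must be read with monotone connectives. Also, the possibly irrational parameters must be replaced by finitely many bits without error. For the latter we run the rounding procedure of Frank and Tardos (1987) inside the program. Fournier and Koiran (2000) gave a related reduction from additive real computation to Boolean computation.

**Lemma 4.** *Let $\pi$ be the values of a list of negated expressions. Suppose a Boolean circuit maps each integer $W\in[0,2^r)$ to a vector $Y_W\in\{0,\dots,2^k\}^d$ and a system $\Gamma_W$. The system consists of weak and strict homogeneous linear inequalities, with integer coefficients, in real unknowns and the parameters $\pi$. One can construct in polynomial time a deterministic program and a positive program that together compute*

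$$g(x)=\begin{cases}0&\text{if }x\le 2^{-k}Y_W\text{ and }\Gamma_W\text{ is solvable at }\pi\text{, for some }W,\\ 1&\text{otherwise.}\end{cases}$$

If the facts lie on a known grid, this test decides whether the reduct has a smaller model above them.

**Theorem 4.** *Given a program $\Pi$ and an integer $q\ge1$, one can construct, in time polynomial in $|\Pi|+\log q$, a normal program $\Pi'$ such that $\Pi\cup F\equiv_{At(\Pi)}\Pi'\cup F$ for every set $F$ of facts over $At(\Pi)$ whose degrees are multiples of $1/q$.*

Taking $F=\emptyset$ transfers $\Sigma_2^P$-hardness of coherence to normal programs. Hardness of coherence therefore cannot be the obstacle to eliminating head connectives in the full language. The theorem also shows that the lower bounds of Section 3 cannot be proved with crisp facts alone.

### 4.2 Equivalence up to projection

If a stable model may have many extensions, the program can guess the facts. It chooses a vector $f\in[0,1]^S$ and a radius $\gamma\in[0,1]$. The shortfall of $x$ from the guess is $e(x)=\max_p\max(f_p-x_p,0)$. Set

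$$\Phi_p(x)=\min\big(g,\ [e(x)<\gamma],\ \langle I(p)-Ke(x)\rangle\big). \tag{4}$$

The bit $g$ is supplied by Lemma 4, and checks that the other two terms give a sound inference from $\Pi^I$. A correct guess passes this check by an error bound of the kind introduced by Hoffman (1952), which here follows from Lemma 3.

**Theorem 5.** *Given a program $\Pi$, one can construct in polynomial time a normal program $\Pi'$ such that, for every set $F$ of facts over $At(\Pi)$, the restrictions to $At(\Pi)$ of the stable models of $\Pi'\cup F$ are exactly the stable models of $\Pi\cup F$.*

## 5 Conclusions

Under uniform equivalence, the Gödel conjunction is the only one of the four head connectives that can always be eliminated at polynomial cost. This is the division proposed by Alviano and Peñaloza, and in this setting it holds without a complexity assumption. It depends on preserving the number of stable models under facts of unbounded precision, since giving up either requirement permits a polynomial translation. Those translations use lattice reduction and exponentially long fixpoint iterations, so we do not propose them as solving methods.

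The worst-case cost for each Łukasiewicz connective is determined up to the constant in the exponent. Our bounds for the Gödel disjunction do not match, and whether it also requires size $2^{\Omega(n)}$ remains open.

## References

Alviano, M. and Peñaloza, R. 2015. Fuzzy answer set computation via satisfiability modulo theories. *TPLP* 15. arXiv:1507.03920.

Batcher, K. E. 1968. Sorting networks and their applications. In *AFIPS Spring Joint Computer Conference*.

Blondeel, M., Schockaert, S., Vermeir, D., and De Cock, M. 2014. Complexity of fuzzy answer set programming under Łukasiewicz semantics. *Int. J. Approx. Reasoning* 55.

Bollobás, B. 1988. The isoperimetric number of random regular graphs. *European J. Combin.* 9.

Cavalar, B. P., Kumar, M., and Rossman, B. 2022. Monotone circuit lower bounds from robust sunflowers. *Algorithmica* 84.

Eiter, T. and Fink, M. 2003. Uniform equivalence of logic programs under the stable model semantics. In *ICLP*.

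Eiter, T., Fink, M., Tompits, H., and Woltran, S. 2004. On eliminating disjunctions in stable logic programming. In *KR*.

Eiter, T. and Gottlob, G. 1995. On the computational cost of disjunctive logic programming: Propositional case. *Ann. Math. Artif. Intell.* 15.

Etessami, K., Papadimitriou, C., Rubinstein, A., and Yannakakis, M. 2020. Tarski's theorem, supermodular games, and the complexity of equilibria. In *ITCS*.

Fisher, M. E. 1966. On the dimer solution of planar Ising models. *J. Math. Phys.* 7.

Fournier, H. and Koiran, P. 2000. Lower bounds are not easier over the reals: Inside PH. In *ICALP*.

Frank, A. and Tardos, É. 1987. An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica* 7.

Gelfond, M. and Lifschitz, V. 1991. Classical negation in logic programs and disjunctive databases. *New Generation Comput.* 9.

Harnik, D. and Raz, R. 2000. Higher lower bounds on monotone size. In *STOC*.

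Hertrich, C. and Stargalla, M. 2026. Tropical circuits with scalar multiplication gates. arXiv:2607.11540.

Hoffman, A. J. 1952. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49.

Janhunen, T. 2006. Some (in)translatability results for normal logic programs and propositional theories. *J. Appl. Non-Classical Logics* 16.

Janssen, J., Vermeir, D., Schockaert, S., and De Cock, M. 2012. Reducing fuzzy answer set programming to model finding in fuzzy logics. *TPLP* 12.

Jerrum, M. and Snir, M. 1982. Some exact complexity results for straight-line computations over semirings. *J. ACM* 29.

Jukna, S. 2015. Lower bounds for tropical circuits and dynamic programs. *Theory Comput. Syst.* 57.

Lenstra, A. K., Lenstra, H. W., and Lovász, L. 1982. Factoring polynomials with rational coefficients. *Math. Ann.* 261.

Mundici, D. 1994. A constructive proof of McNaughton's theorem in infinite-valued logic. *J. Symbolic Logic* 59.

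Schrijver, A. 1986. *Theory of Linear and Integer Programming*. Wiley.

Van Nieuwenborgh, D., De Cock, M., and Vermeir, D. 2007. An introduction to fuzzy answer set programming. *Ann. Math. Artif. Intell.* 50.

Wormald, N. C. 1981. The asymptotic connectivity of labelled regular graphs. *J. Combin. Theory B* 31.

## Appendix A. Proofs

### Proof of Lemma 1

The program $\Pi\cup F_{\mathbf 1}$ has exactly one stable model. Hence $\Pi'\cup F_{\mathbf 1}$ has exactly one stable model $I'$, and $I'$ extends $\mathbf 1$. It satisfies $P$, the constraints of $\Pi'$, and every $F_x$.

If $I'$ is the least model of $P\cup F_x$, it is stable for $\Pi'\cup F_x$, so $\mathbf 1\in SM(\Pi\cup F_x)$.

Conversely, let $\mathbf 1\in SM(\Pi\cup F_x)$. Some $I''\in SM(\Pi'\cup F_x)$ extends $\mathbf 1$. It satisfies $F_{\mathbf 1}$, and strengthening the facts creates no new model of the reduct. So $I''\in SM(\Pi'\cup F_{\mathbf 1})$, which gives $I''=I'$. Thus $I'$ is the least model of $P\cup F_x$. ∎

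### Proof of Theorem 1

**Step 1: the graph.** There is $\eta>0$ such that, for every large even $h$, some cubic 3-edge-connected graph $H$ on $h$ vertices has at least $\eta\min(|A|,h-|A|)$ edges leaving each vertex set $A$. Indeed, random cubic graphs have both properties with probability tending to 1 (Wormald 1981; Bollobás 1988).

Following Fisher (1966), obtain $G$ by replacing each vertex of $H$ with a triangle, one corner for each incident edge. Then $\nu=3h$ and $|\Pi_G^\odot|=O(h)$. The perfect matchings of $G$ correspond bijectively to the subsets of $E(H)$ with odd degree at every vertex. These subsets include $E(H)$ itself, and form a coset of the binary cycle space of $H$.

Let $T\subseteq E(H)$, and suppose $H-T$ has $c$ components. The dimensions of the cycle spaces of $H$ and $H-T$ differ by $|T|-c+1$. This is at least $|T|/3$, because 3-edge-connectivity gives $3c\le2|T|$ when $c>1$. Prescribing which edges of $T$ are used therefore leaves at most a fraction $2^{-|T|/3}$ of the perfect matchings.

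Call $X\subseteq V$ *balanced* if $h\le|X|\le2h$. A matching *respects* $X$ if none of its edges has exactly one end in $X$. We claim:

$$\text{a balanced set is respected by at most a fraction }2^{-\Omega(h)}\text{ of the perfect matchings.} \tag{5}$$

A perfect matching that respects $X$ omits every edge of $H$ that crosses $X$. In each triangle split by $X$, one corner is alone on its side, and the matching must use the edge of $H$ at that corner. Let $T$ consist of these two kinds of edges. If $s$ triangles are split, then $s\le2|T|$.

At least $h/3$ triangles meet $X$, and at least $h/3-s$ do not. An edge between these two groups either crosses $X$ or starts in a split triangle. Hence $\eta(h/3-s)\le|T|+3s$. This gives $|T|=\Omega(h)$ and proves (5).

**Step 2: derivations.** Take $I'$ and $P$ from Lemma 1, with $m$ nodes. For rational $x\in(0,1)^E$, we have $x\in D$ if and only if $P\cup F_x$ has a model $J<I'$.

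A *selection* chooses one of the two terms of the minimum at every $\barwedge$-node and every $\oplus$-node. It determines the following productions.

| Node | Productions |
|---|---|
| constant $c$ | the number $c$ |
| $\alpha\barwedge\beta$ | the selected one of $\alpha$ and $\beta$ |
| $\alpha\oplus\beta$ | the selected one of $\alpha+\beta$ and $1$ |
| $\alpha\veebar\beta$ | both $\alpha$ and $\beta$ |
| $\alpha\otimes\beta$ | both $\alpha+\beta-1$ and $0$ |
| atom $p$ | $0$; the body of each rule for $p$; the input $x_e$ if $p=a_e$ |

A *derivation* is a finite tree of productions in which at most one node, the *open leaf*, is left unexpanded. It is *closed* if there is no open leaf. Adding up its numbers and inputs gives its value

$$\mathrm{val}_\tau(x)=\lambda_\tau\cdot x+c_\tau,\qquad\lambda_\tau\in\mathbb N^E.$$

Every node $v$ is the root of some closed derivation. Let $z_v(x)$ be the supremum of their values. For a selection and an atom $r$, define the convex set

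$$Q=\{x\in\mathbb R^E\mid z_p(x)\le I'(p)\text{ for all atoms }p,\ \ z_r(x)<I'(r)\}.$$

For $x\in(0,1)^E$, the program $P\cup F_x$ has a model $J<I'$ if and only if $x$ lies in one of these finitely many sets. To see this, suppose first that $J$ is given, and select the terms attained in $J$. Induction on derivations gives $z_v(x)\le J(v)$. Conversely, given $x\in Q$, put $J(p)=z_p(x)$. Induction on expressions gives $J(v)\le z_v(x)$, so $J$ is a model, and $J<I'$.

Consequently, $D$ and the union of the sets $Q$ contain the same rational points of $(0,1)^E$.

**Step 3: a finite description of $Q$.** A closed derivation is *simple* if no atom repeats along a branch. There are finitely many simple derivations. A *cycle* is a derivation whose root and open leaf are the same atom. On $Q$ every cycle has value at most 0, since repeating a positive cycle would make some $z_p$ infinite.

A closed derivation that is not simple has a minimal non-simple subtree. The root of this subtree is an atom that occurs again below it, and cutting at that occurrence gives a cycle. All proper subtrees of the subtree are simple, so only finitely many cycles arise in this way. If these cycles have value at most 0, removing them one at a time turns any closed derivation into a simple one of no smaller value.

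It follows that $Q$ is defined by finitely many inequalities of two kinds:

- $\mathrm{val}_\tau(x)\le I'(p)$ for a simple derivation $\tau$ with root $p$, strict if $p=r$;
- $\mathrm{val}_\tau(x)\le0$ for a cycle $\tau$ in the finite list.

Moreover, on $Q$ each $z_v$ is a maximum of finitely many affine functions.

**Step 4: a generic point.** Let $L^\circ$ consist of the points of $L$ obtained from $u\in(0,1)^V$. It is nonempty, convex, open in $L$, and contained in $D$. Its rational points are dense in it and are covered by the sets $Q$.

A convex subset of $L$ with empty interior lies in a proper affine subspace, and finitely many such subspaces cannot cover a dense subset of $L^\circ$. So some $Q\cap L^\circ$ has nonempty interior in $L$. Fix this $Q$. By Step 3, we can choose a point $x^*$ with a neighbourhood $N\subseteq Q\cap L^\circ$, open in $L$, on which every $z_v$ is affine.

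The *slack* of a production at $v$ is $z_v$ minus the right-hand side, with each child $v'$ evaluated as $z_{v'}$. It is affine and nonnegative on $N$. If it vanishes at $x^*$, it therefore vanishes on all of $N$.

Call a derivation *tight* if all its slacks vanish at $x^*$. Subtrees of tight derivations are tight. For a tight derivation with root $v$ and open leaf $v'$, summing the slacks gives

$$\mathrm{val}_\tau=z_v-z_{v'}\quad\text{on }N,$$

where $z_{v'}$ is omitted if $\tau$ is closed.

Let $\deg_\tau(i)=\sum_{e\ni i}\lambda_\tau(e)$. The directions of $L$ are the vectors $(u_i+u_j)_{ij}$ with $\sum_iu_i=0$. On such a vector, $\lambda_\tau$ takes the value $\sum_i\deg_\tau(i)u_i$. Therefore

$$\text{for tight }\tau,\text{ the root and open leaf determine }\deg_\tau\text{ up to an additive constant.} \tag{6}$$

Call $\tau$ *active* if its inequality in Step 3 holds with equality at $x^*$. The slacks of an active derivation sum to zero at $x^*$, so it is tight. Its value has a local maximum on $L$ at $x^*$, and hence is constant on $L$. Thus $\deg_\tau$ is a constant vector whenever $\tau$ is active.

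**Step 5: every matching has a derivation.** Let $M$ be a perfect matching. We show that some active $\tau$ has $\lambda_\tau\ne0$ with support contained in $M$.

Suppose not. Let $\delta_e=1$ for $e\in M$ and $\delta_e=-B$ otherwise. For large $B$, every active $\tau$ with $\lambda_\tau\ne0$ satisfies $\lambda_\tau\cdot\delta<0$. For small $\varepsilon>0$, a full-dimensional neighbourhood of $x^*+\varepsilon\delta$ then lies in $Q\cap(0,1)^E$ and violates (1). It contains a rational point, contradicting Step 2.

For this $\tau$ the degree vector is constant, so the support of $\lambda_\tau$ is all of $M$.

**Step 6: counting.** Descend from the root of $\tau$, always entering a child with largest support, until the support has at most $2|M|/3$ edges. A production has at most two children, so the subtree $\tau'$ reached has more than $|M|/3$ edges in its support. The set $X$ of their endpoints is balanced, and $M$ respects it.

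Since $X\ne V$, it is exactly the set of vertices at which $\deg_{\tau'}$ exceeds its minimum. By (6), $X$ is determined by the root of $\tau'$ and its open leaf, if any. So every perfect matching respects one of at most $m(m+1)$ balanced sets. By (5), $m(m+1)\ge2^{\Omega(h)}$. Taking $h$ proportional to $n$ proves the theorem. ∎

### Proof of Theorem 2

For $Z\subseteq\{1,\dots,d\}$ and rational $\varepsilon\in(0,1)$, let $F_{Z,\varepsilon}$ give $a_i$ degree 1 if $i\in Z$, and degree $1-\varepsilon$ otherwise.

**The source program.** Suppose $J\ne\mathbf 1$ is a model of $\Pi_C^\veebar\cup F_{Z,\varepsilon}$. Then $J(w)<1$. Choose an input $W$ whose true literals all have degree 1 in $J$. Every true gate then has degree 1, so $W$ describes a member of $\mathcal S_C$ disjoint from $Z$.

Conversely, given such a $W$, assign 1 to its true literals, its true gates, and the $a_i$ with $i\in Z$. Assign $1-\varepsilon$ to all other atoms. This is a model different from $\mathbf 1$.

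Hence $\mathbf 1$ is stable exactly when $Z$ meets every member of $\mathcal S_C$, independently of $\varepsilon$. In particular, $\Pi_C^\veebar$ is saturated.

**A monotone circuit.** Take $I'$ and $P$ from Lemma 1. Given $Z$, mark the least set of nodes closed under the following conditions.

- Constants, nodes $v$ with $I'(v)=0$, and nodes $\alpha\oplus\beta$ with $I'(\alpha)+I'(\beta)>1$ are marked.
- Any other $\oplus$-node or $\otimes$-node is marked if both arguments are marked.
- A $\barwedge$-node $v$ is marked if all its arguments $\alpha$ with $I'(\alpha)=I'(v)$ are marked.
- A $\veebar$-node $v$ is marked if some argument $\alpha$ with $I'(\alpha)=I'(v)$ is marked.
- An atom $p$ is marked if $p=a_i$ with $i\in Z$, or if some rule $p\leftarrow\beta$ has a marked body with $I'(\beta)=I'(p)$.

Let $J_\varepsilon$ be the least model of $P\cup F_{Z,\varepsilon}$. As $\varepsilon$ decreases to 0, these models increase and stay below $I'$. By continuity their limit is a model of $P\cup F_{\mathbf 1}$, so the limit is $I'$.

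For small $\varepsilon$, every strict inequality $I'(\alpha)>I'(v)$ therefore gives $J_\varepsilon(\alpha)>I'(v)$. Likewise, $I'(\alpha)+I'(\beta)>1$ gives $J_\varepsilon(\alpha)+J_\varepsilon(\beta)>1$. Induction on the marking now shows that $J_\varepsilon(v)=I'(v)$ for every marked node. If all atoms are marked, then $J_\varepsilon=I'$.

Suppose instead that some atom is unmarked. Choose $\gamma>0$ smaller than $\varepsilon$ and than every positive difference among 0 and the numbers $I'(v)$. Obtain $J$ from $I'$ by lowering every unmarked atom by $\gamma$. Induction on expressions, using the first four conditions, gives $J(v)\le I'(v)-\gamma$ for every unmarked node.

A rule with a marked head holds in $J$ by monotonicity. A rule $p\leftarrow\beta$ with an unmarked head has an unmarked body or satisfies $I'(\beta)\le I'(p)-\gamma$, so it also holds. The facts hold because $\gamma<\varepsilon$. Thus $J<I'$ is a model, and $J_\varepsilon\ne I'$.

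By Lemma 1, all atoms are marked if and only if $Z$ meets every member of $\mathcal S_C$. The marking ends within $m$ rounds. After duplicate rules are removed, each round is a monotone circuit of size $O(m^2)$, and in fact of size $O(|\Pi'|+d)$. Counting each occurrence of an atom as a whole body among the $m$ nodes, which keeps $m\le|\Pi'|+d$ up to a constant factor, gives total size $O(m^2)$. Exchanging AND with OR, and 0 with 1, yields a monotone circuit of size $O((|\Pi'|+d)^2)$ for

$$f_C(y)=\bigvee_{A\in\mathcal S_C}\ \bigwedge_{i\in A}y_i.$$

**The hard function.** We use the following theorem of Cavalar et al. (2022) on the function of Harnik and Raz (2000). For prime $d$ and suitable integers $c<k=O(\sqrt d)$, consider the sets $\{R(1),\dots,R(k)\}\subseteq\mathbb F_d$ of size at least $k/2$, where $R$ ranges over the polynomials of degree less than $c$. The disjunction of the corresponding conjunctions requires monotone circuits of size $2^{d^{1/2-o(1)}}$.

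This family is $\mathcal S_C$ for a circuit of size $d\,(\log d)^{O(1)}$ whose inputs are the coefficients of $R$. Horner's rule computes the $k$ values with $O(ck)=O(d)$ field operations. To obtain their characteristic vector, sort them together with a tagged list of all field elements, compare neighbours, and sort the tagged elements back. Sorting networks do this within the stated size (Batcher 1968). The output $\mathit{bad}$ rejects invalid coefficients and sets of size below $k/2$.

Thus $|\Pi_C^\veebar|=d\,(\log d)^{O(1)}$, while $|\Pi'|\ge2^{d^{1/2-o(1)}}$. Choosing a prime $d=n/(\log n)^{O(1)}$ proves the theorem. ∎

### Proof of Lemma 2

Fix degrees $I$ on $S$ and choices on $U$. Part 1 holds exactly when $I$ is a model of $\Pi$. The reduct of part 3 contains no atom of $S\cup U$, so stability fixes its atoms uniquely. The auxiliary atoms of part 4 never occur under negation, so the least model of the reduct determines them too.

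Hence these degrees have at most one stable extension. They have one exactly when $I\models\Pi$ and $I$ is the least $J$ satisfying

$$J\ge F\quad\text{and}\quad J\ge\min(I,\Phi(J)).$$

This requires $I\ge F$, in which case $I$ is itself such a $J$. Under (i) it is not the least one. Under (ii), monotonicity shows that every such $J$ is at least $\min(I,\Phi(F))=I$. ∎

### Proof of Lemma 3

Add the rows $J\ge x$ and $J(p)\le v$ to (2), treating $x$ and $v$ as parameters. Let $A$ be the resulting matrix of the unknowns.

By Farkas' lemma, the system is solvable exactly when all inequalities obtained from the extreme rays of $\{\rho\ge0\mid\rho A=0\}$ hold. An extreme ray is determined by its support, so there are $2^{O(n)}$ of them. By Cramer's rule and Hadamard's inequality, each has an integer generator with entries $2^{O(n)}$ (Schrijver 1986).

The resulting inequalities have the form

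$$av\ge\lambda\cdot x+\mu'\cdot\pi,$$

with an integer $a\ge0$ and integer vectors $\lambda\ge0$ and $\mu'$. Put $\Delta(x)=\lambda\cdot x+\mu'\cdot\pi-aI(p)$. Place $\Delta$ in $\mathcal E_{\sigma,p}$ if $a=0$, and in $\mathcal L_{\sigma,p}$ if $a\ge1$. The size bounds hold with $K=2^{cn}$ for an absolute integer constant $c$.

For (a), the system is solvable with $x=J$ and $v=J(p)$. So $\Delta(J)\le a(J(p)-I(p))$, and the claim follows from $J(p)\le I(p)$.

For (b), stability makes the system unsolvable for $x=F$ and every $v<I(p)$. One of the finitely many inequalities is therefore violated for values of $v$ arbitrarily close to $I(p)$. If $a=0$, this gives $\Delta(F)>0$. If $a\ge1$, taking the limit gives $\Delta(F)\ge0$. ∎

### Proof of Theorem 3

Use (3), with parts 2 and 3 of the template empty. If a model $I\ge F$ is not stable, some $J\in H_\sigma$ satisfies $F\le J<I$, and Lemma 3(a) gives $\Phi(J)\le J$. If $I$ is stable, Lemma 3(b) gives $\Phi(F)\ge I$. So Lemma 2 applies.

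It remains to compute (3). Using $-\pi_j=(1-\pi_j)-1$, write each form as $y_1+\dots+y_N-l$. Here $N$ and $l$ are nonnegative integers bounded by $K+1$, and each $y_j$ is an atom of $S$ or a negated expression. The values $s_{j,i}=\langle y_1+\dots+y_j-i\rangle$ satisfy

$$s_{j,-1}=1,\qquad s_{0,i}=0,\qquad s_{j,i}=s_{j-1,i}\oplus(s_{j-1,i-1}\otimes y_j)\qquad(i\ge0).$$

This recurrence is familiar from proofs of McNaughton's theorem (Mundici 1994). It is checked by distinguishing whether $y_1+\dots+y_{j-1}-i$ is nonnegative, in $[-1,0)$, or below $-1$.

Each form thus needs $O(K^2)$ rules, and crispifying $\langle\Delta\rangle$ gives $[\Delta>0]$. There are $2^{O(n)}$ forms in total. ∎

### Proof of Lemma 4

**Step 1: only signs matter.** Write $\Gamma_W$ as $Ay\le B\pi$, with some rows strict. By Motzkin's transposition theorem (Schrijver 1986), it is solvable exactly when each extreme ray $\rho$ of $\{\rho\ge0\mid\rho A=0\}$ satisfies $\rho B\pi\ge0$, strictly if $\rho$ uses a strict row.

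These rays have integer generators of polynomial bit length. So we can compute $N\ge1$, of polynomial bit length, such that solvability of every $\Gamma_W$ depends only on the signs of $c\cdot\pi$ for integer vectors with $\|c\|_1\le N$.

**Step 2: rounding.** We follow Frank and Tardos (1987) to find an integer vector $\bar\pi$ with the same signs. Let $b$ be the dimension of $\pi$, and put $\varepsilon=1/(4N)$, $R=2^{b^2}\varepsilon^{-b}$ and $w^1=\pi$.

For $j=1,\dots,b$, let $m_j=\|w^j\|_\infty$. If $m_j=0$, set $q_j=1$ and $p_j=0$. Otherwise, use binary search to find a dyadic vector $\alpha$ with $\|\alpha-w^j/m_j\|_\infty\le\varepsilon/R$. This only compares integer multiples of $m_j$ and of the entries of $w^j$. The polynomial algorithm of Lenstra et al. (1982, Proposition 1.39) finds an integer $1\le q_j\le R$ and an integer vector $p_j$ with $\|q_j\alpha-p_j\|_\infty\le\varepsilon$. In both cases set

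$$w^{j+1}=q_jw^j-m_jp_j.$$

Then $\|w^{j+1}\|_\infty\le m_j/(2N)$ and $\|p_j\|_\infty\le R$. An entry of $w^j$ equal to 0 or $\pm m_j$ becomes an integer multiple of $m_j$, and hence becomes 0. So $w^{b+1}=0$.

For an integer vector $c$ with $\|c\|_1\le N$, we have

$$q_j\,c\cdot w^j=m_j\,c\cdot p_j+c\cdot w^{j+1},\qquad|c\cdot w^{j+1}|\le m_j/2.$$

Thus $c\cdot\pi$ has the sign of the first nonzero $c\cdot p_j$, and is 0 if there is none. The same is true of $c\cdot\bar\pi$ for $\bar\pi=\sum_j(2NR)^{b-j}p_j$.

**Step 3: rounding by a deterministic program.** Consider circuits over the reals with the constant 1, addition, subtraction, and gates "if $z>0$ then $u$ else $u'$". They simulate Boolean circuits, and they multiply a real by a binary integer through doubling and selection. So Step 2 is carried out by such a circuit with a polynomial number $t$ of gates, constructible in polynomial time. All its values have absolute value at most $2^t$.

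Represent a value $v$ by atoms $v^+,v^-$ of degrees $2^{-t-1}\max(\pm v,0)$. Write $\alpha\ominus\beta$ for $\alpha\otimes{\sim}\beta$, which is truncated subtraction.

- The rule $o\leftarrow z\ominus o$ has the unique stable solution $o=z/2$. Repeating it scales the inputs.
- For $v=u+u'$, use $v^+\leftarrow(u^+\oplus u'^+)\ominus(u^-\oplus u'^-)$, and symmetrically for $v^-$. Subtraction exchanges $u'^+$ and $u'^-$.
- For selection, let $c$ crispify $z^+$, and use $v^\pm\leftarrow(c\barwedge u^\pm)\veebar({\sim}c\barwedge u'^\pm)$.

Each block has a unique stable solution given the earlier blocks, so the program is deterministic. Crispifying its outputs provides the digits of $\bar\pi$, and negation provides their complements. By linear programming, a polynomial-size Boolean circuit now decides from $W$ and these digits whether $\Gamma_W$ is solvable at $\pi$.

**Step 4: monotone arithmetic.** Put $\ell=r+k+2$, and measure degrees in units of $2^{-\ell}$. Sums up to $2^\ell$ are computed by $\oplus$, and constants are subtracted by $\otimes$.

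For $a\in[0,2^\ell]$, let $T_j(a)$ be the distance from $a$ to $2^j\mathbb Z$, and set

$$A_j=\frac{a+T_j}{2},\qquad B_j=\frac{a-T_j}{2}.$$

Then $A_{\ell+1}=a$ and $B_{\ell+1}=0$. Since $T_j=\min(T_{j+1},2^j-T_{j+1})$, for $1\le j\le\ell$ we have

$$A_j=\min(A_{j+1},\,B_{j+1}+2^{j-1}),\qquad B_j=\max(B_{j+1},\,A_{j+1}-2^{j-1}).$$

Truncation to $[0,2^\ell]$ does not affect these formulas, so positive programs compute all $A_j$ and $B_j$. On integers, $A_1(a)=\lceil a/2\rceil$.

The rules $o\leftarrow x_i$ and $o\leftarrow A_{\ell-k}(o)\oplus A_{\ell-k}(o)$ round the input up to a multiple of $2^{\ell-k}$ units. Applying $A_1$ a further $\ell-k$ times gives $X_i=\lceil2^kx_i\rceil$ units, where $x_i\in[0,1]$ is the original degree.

**Step 5: the counter.** Let $s\in[0,2^r)$ be an integer. The difference $T_j(s+1)-T_j(s)$ is 1 if the digit of $s$ with weight $2^{j-1}$ is 0, and is $-1$ otherwise. Hence

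$$A_j(s+1)+B_j(s)=s+[\text{that digit is }0],\qquad B_j(s+1)+A_j(s)=s+[\text{that digit is }1].$$

A crisp parameter is brought to the same form by taking its minimum with one unit and adding $s$. Minimum and maximum act as AND and OR on values of this form. With both polarities available, we can compute $s+[\varphi]$ for any property $\varphi$ given by a polynomial-size Boolean circuit.

Let $y_0,\dots,y_k$ be the digits of $(Y_s)_i$. We can therefore compute

$$(s+1)+X_i+\sum_{j=0}^k2^j(s+1-y_j)=2^{k+1}(s+1)+X_i-(Y_s)_i.$$

Applying $A_1$ exactly $k+1$ times and subtracting 1 gives $s+[X_i>(Y_s)_i]$. No sum exceeds $2^\ell$.

Call $s$ a *witness* if $X\le Y_s$ and $\Gamma_s$ is solvable. Taking a maximum gives a monotone function $\Psi$ with

$$\Psi(s)=s+[s\text{ is not a witness}]$$

for all integers $s\in[0,2^r)$. By induction on the integers, the least solution of $s\leftarrow\Psi(s)\barwedge2^r$ is the first witness, or $2^r$ if there is none. Crispifying $\max(s-2^r+1,0)$ gives $g(x)$. ∎

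### Proof of Theorem 4

Choose the least $k$ with $2^k>q$. Let $W$ encode a case $\sigma$, an atom $p$, and a vector $Y=Y_W\in\{0,\dots,2^k\}^S$. Let $\Gamma_W$ consist of (2) together with

$$J(p)<I(p),\qquad qJ\ge\lfloor q2^{-k}Y\rfloor.$$

Constant terms are written as multiples of the parameter 1. Invalid codes receive an unsolvable system. Take $g$ from Lemma 4, and use the template with $U=\emptyset$ and $\Phi_p=g$ for all $p$.

Let the degrees of $F$ be multiples of $1/q$. If $F\le2^{-k}Y$, then $qF\le\lfloor q2^{-k}Y\rfloor$, and equality holds for $Y=\lceil2^kF\rceil$. Hence $g(F)=0$ exactly when $\Pi^I$ has a model $J$ with $F\le J<I$.

If a model $I\ge F$ is stable, then $\Phi(F)=\mathbf 1$. Otherwise $F<I$ and $\Phi(F)=0$, so $J=F$ satisfies condition (i). Lemma 2 gives the bijection. ∎

### Proof of Theorem 5

Let $U$ consist of atoms for $f$ and $\gamma$, and append their doubly negated values to $\pi$. Apply Lemma 4 with $d=0$. Here $W$ encodes $(\sigma,p)$, and $\Gamma_W$ extends (2) by an unknown $\varepsilon$ and the rows

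$$0\le\varepsilon<\gamma,\qquad J\ge f-\varepsilon\mathbf 1,\qquad J(p)<I(p)-K\varepsilon. \tag{7}$$

Invalid codes again receive an unsolvable system. The resulting bit $g$ is 1 exactly when none of these systems is solvable.

Formula (4) has a program of polynomial size. The value $1-e(x)$ is the minimum of the expressions $p\oplus{\sim}f_p$. Crispifying $(1-e(x))\otimes{\sim}{\sim}\gamma$ gives $[e(x)<\gamma]$. Squaring $1-e(x)$ with $\otimes$ a total of $\log_2K$ times, and combining the result with ${\sim}{\sim}p$ by $\otimes$, gives $\langle I(p)-Ke(x)\rangle$.

For condition (i) of Lemma 2, let $J\in H_\sigma$ satisfy $F\le J<I$. If $\Phi_p(J)>J(p)$ for some $p$, then $g=1$, while $J$ and $\varepsilon=e(J)$ solve (7). This is a contradiction, so $\Phi(J)\le J$ for all choices.

For condition (ii), let $I\in SM(\Pi\cup F)$ and choose $f=F$. For each $(\sigma,p)$, take a form $\Delta$ from Lemma 3(b). Choose $\gamma\in(0,1]$ such that $K\gamma\le\Delta(F)$ for every chosen form belonging to its set $\mathcal E_{\sigma,p}$.

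Suppose $J\in H_\sigma$ and $\varepsilon$ solve (7). Since $\lambda\ge0$ and $\|\lambda\|_1\le K$, the form chosen for $(\sigma,p)$ satisfies

$$\Delta(J)\ge\Delta(F)-K\varepsilon.$$

If it was chosen from $\mathcal E_{\sigma,p}$, this gives $\Delta(J)>0$, contradicting Lemma 3(a). If it was chosen from $\mathcal L_{\sigma,p}$, Lemma 3(a) gives $J(p)-I(p)\ge-K\varepsilon$, contradicting (7). Hence $g=1$. Since $e(F)=0<\gamma$, we obtain $\Phi(F)=I$, and Lemma 2 completes the proof. ∎
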